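\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\E}{\mathbb{E}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Minimum Age of Information Penalty of Multi-Packet Updates without Feedback near the Finiteness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In this paper, we determine how fast the minimum exponential age of information (AoI) penalty diverges as its exponent $\alpha$ approaches the threshold $\alpha^*$ at which it becomes infinite. We consider a link without feedback on which fixed-size packets are erased independently with probability $\epsilon\le1/2$. Each status update is $k>1$ packets long and is delivered once it is a function of the received packets. Let $\delta=1-\alpha/\alpha^*$, and assume that updates have a Poisson rate of at least $\alpha^*$ and that a packet holds at least $\log_2^3(k/\delta)$ bits. For fixed $k$ and $\epsilon$, we prove that the minimum average penalty over all causal codes, including non-linear codes that mix updates, is $2^{(k/9+o(1))\log_2^3(1/\delta)}$. An explicit code attains this exponent by sharing every packet among updates of many different ages. If each packet depends on at most a fixed number $B$ of updates, the minimum is instead $2^{\delta^{-1/B+o(1)}}$, and conventional packet management is the case $B=1$. Additionally, for updates generated at will and packets of at least $\log_2^3t$ bits, we show that $(k/4+o(1))\log_2^2(t/k)$ receptions among the last $t$ packets are necessary and sufficient to guarantee an update from those $t$ slots.
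\end{abstract}

\section{Introduction}

Remote monitoring and control depend on a steady supply of recent status updates, which are often carried by short packets over a lossy link with no acknowledgments. The usual measure of freshness is the age of information (AoI), i.e., the time since the generation of the newest update that the receiver holds \cite{Kaul2011}.

The harm done by stale data is often non-linear in the AoI \cite{Kosta2020,Klugel2019}. For example, the estimation error of an unstable plant grows exponentially with it. The $\alpha$-$\beta$ penalty $\beta(e^{\alpha\Delta}-1)$ of \cite{Hu2022} models such growth. Building on the linear-AoI analysis in \cite{Wang2019}, Tang, Yang, Zhou, and Lee \cite{Tang2022} computed its average for three packet management strategies: non-preemption with no buffer (NPNB), non-preemption with one buffer (NPOB), and preemption. They found that the average is finite only when $\alpha$ is below a threshold, which under zero waiting is $\alpha^*=\ln(1/\epsilon)/M$ for blocklength $M$ and block error rate $\epsilon$. They also observed that a larger $\alpha$ calls for more reliable transmission. More recently, \cite{Wegener2026} showed that alternating between blocklengths can lower the exponential penalty.

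When an update spans several packets, the transmitter must also choose an erasure code. Fixed and incremental redundancy were compared in \cite{Yates2017}. The problem of minimizing the average AoI over all causal codes without feedback was posed in \cite{Najm2022}, which solved it for updates that fit in one channel symbol and treated linear block codes for longer updates. Converses for arbitrary codes are known for real-time streaming \cite{Leong2012}, where every message is due by its own deadline, and for multi-version storage \cite{Wang2018}, where any sufficiently recent version is acceptable but the servers receive different versions. The status update schemes analyzed in \cite{Wang2019,Tang2022,Wegener2026,Yates2017,Najm2022} all devote each packet to a single update. To our knowledge, it was not known how small an exponential penalty an arbitrary code can achieve, or how much this convention costs.

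In this paper, we answer both questions as $\delta=1-\alpha/\alpha^*$ tends to zero, which is where the demand for reliability found in \cite{Tang2022} is greatest. The packet format is fixed, $\epsilon\le1/2$, and an update is $k>1$ packets long. It counts as delivered once it is a function of the received packets. Our constructions need a generation rate of at least $\alpha^*$ and a polylogarithmic payload, while our converses need neither. Theorem~\ref{th:1} gives the logarithm of the minimum penalty with its exact leading constant. For fixed $\epsilon$, this logarithm is asymptotic to $\frac k9\log_2^3(1/\delta)$. Theorem~\ref{th:2} is the worst-case counterpart for updates generated at will. Theorem~\ref{th:3} shows that, for fixed $k$ and $\epsilon$, the logarithm rises to $\delta^{-1/B+o(1)}$ when a packet may involve only a fixed number $B$ of updates. Hence no choice of buffering, preemption, and code length makes single-update packets competitive near the threshold.

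Two earlier ideas underlie the proofs. Our code arranges Reed--Solomon blocks in the manner of the prefix-sum structures in \cite{Bentley1980,Fenwick1994}. Our converse starts from a causal version of the inequality that governs priority encoding transmission \cite{Albanese1996}.

\section{System Model and Average AoI Penalty}

\subsection{System Description}

Status updates are generated by a Poisson process of rate $\lambda$, and each consists of $L$ independent uniform bits. Slot $i\ge1$ is the time interval $[iM,(i+1)M)$, during which one packet $X_i$ of $b$ bits is sent. We write $k=L/b$, which need not be an integer. The physical layer is fixed: each packet is erased with probability $\epsilon\in(0,1/2]$, independently of everything else, and otherwise arrives intact at the end of its slot. There is no feedback.

The updates generated in $((i-1)M,iM]$ form \emph{batch} $i$, and $W_i$ denotes their contents. We also allow $\lambda=\infty$, meaning that one update is generated at the start of every slot. Initially, the receiver holds an update generated at time $0$, which forms batch $0$.

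A \emph{causal code} is any sequence of maps
\begin{align}
X_i=f_i(W_1,\dots,W_i)\in\{0,1\}^b .
\end{align}
The map $f_i$ may depend on past generation times and on an independent random seed. The receiver knows both, so time stamps are not charged to the payload. An update is \emph{decodable} from a set of packets if, with the generation times and the seed fixed, it is a function of those packets. Remark~\ref{rem:dec} treats a more generous definition.

A code has \emph{order} $B$ if, with the generation times and the seed fixed, every packet is a function of at most $B$ updates. The NPNB, NPOB, and preemption strategies have order one, whichever erasure code they apply to an update.

\subsection{Formulation of AoI Penalty}

The AoI $\Delta(\tau)$ is the time since the generation of the newest update that is decodable at time $\tau$. For $\alpha,\beta>0$, the average AoI penalty is
\begin{align}
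\overline C=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\beta\,\E\big[e^{\alpha\Delta(\tau')}-1\big]d\tau'.
\end{align}
We denote its infimum over all causal codes by $\overline C^*$, and its infimum over codes of order $B$ by $\overline C^*_B$. With $\log$ taken to base $2$, we define, for $\alpha<\alpha^*$,
\begin{align}
\alpha^*=\frac{\ln(1/\epsilon)}{M},\quad \delta=1-\frac{\alpha}{\alpha^*},\quad \eta=\log\frac1\epsilon\ge1,
\end{align}
so that $\epsilon e^{\alpha M}=2^{-\eta\delta}$.

Let $n-A_n$ be the batch index of the newest update that is decodable at the end of slot $n$, and let $J_n=\E[e^{\alpha MA_n}]$. During slot $n+1$, we have $MA_n\le\Delta\le M(A_n+3)$. Thus, for $\alpha<\alpha^*$,
\begin{align}\label{eq:CJ}
\liminf_{n\to\infty}J_n\le1+\overline C/\beta\le2^{3\eta}\sup_nJ_n .
\end{align}
Since $\Pr[A_n\ge t]\ge\epsilon^t$ for $t\le n$, every code has $\overline C=\infty$ when $\alpha\ge\alpha^*$.

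\section{Analysis of Minimum Average AoI Penalty}

In this section, we first treat arbitrary causal codes under random erasures, then worst-case erasures, and finally codes of bounded order.

\begin{Theorem}\label{th:1}
Fix $k_0>1$ and let $T=\log(1/\delta)$. Suppose that $k\ge k_0$, $\epsilon\le1/2$, $\lambda\ge\alpha^*$, and $b\ge\log^3(k/\delta)$. As $\delta\to0$,
\begin{align}\label{eq:main}
\log\frac{\overline C^*}{\beta}=(1+o(1))\,\frac k9\Big((T+\eta)^{3/2}-\eta^{3/2}\Big)^2,
\end{align}
uniformly in the other parameters. The lower bound holds for every $\lambda$ and $b$.
\end{Theorem}

The proof occupies the next two subsections. So that it also serves Theorem~\ref{th:2}, we let $\psi$ be either $\psi(x)=x+\eta$ or $\psi(x)=1$, and define
\begin{align}
\Gamma=\frac k4\left(\int_0^T\sqrt{\psi(x)}\,dx\right)^2 .
\end{align}
The first choice gives the expression in \eqref{eq:main}, and the second gives $kT^2/4$. In both cases, $\psi$ is non-decreasing and $\psi(x)/x$ is non-increasing, so
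\begin{align}\label{eq:Gam}
\tfrac19kT^2\psi(T)\le\Gamma\le\tfrac14kT^2\psi(T).
\end{align}
It follows that moving the upper limit of integration by $o(T)$ changes $\Gamma$ by a factor $1+o(1)$. In the proofs of Theorems~\ref{th:1} and~\ref{th:2}, $T$ is large and all asymptotic estimates depend only on $T$ and $k_0$.

\subsection{Upper Bound}\label{sec:up}

A \emph{block} of width $w$ is an interval of at most $2^w$ slots, with $w$ bits reserved in each of their packets. It serves the first update whose batch index lies in the interval. This update is written as a polynomial over $\mathbb F_{2^w}$ with $\lceil L/w\rceil$ coefficients. Once it is available, every remaining packet of the block carries the value of the polynomial at a new point.

The block \emph{fails} if fewer than $L/w$ values are received, and otherwise its update is decodable. An initial segment of a block is again a block, and blocks on disjoint intervals fail independently. We write $m=\lceil k\rceil$.

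\begin{Lemma}\label{lem:block}
Let $\lambda\ge\alpha^*$ and $x\ge0$. A block of width $w$ with $N\le m2^x$ slots fails with probability at most $\epsilon^N2^{c(w,x)}$, where
\begin{align}
c(w,x)=\frac Lw(x+\eta)+x+3m .
\end{align}
\end{Lemma}
\begin{IEEEproof}
The block starts with exactly $h$ empty batches with probability at most $e^{-\lambda Mh}\le\epsilon^h$. Given $h$, it fails with probability at most
\begin{align}
\sum_{s\le L/w}\binom Ns\epsilon^{N-h-s}\le\epsilon^{N-h}\,2^{(x+\eta)L/w}\,(1+2^{-x})^N .
\end{align}
The last factor is at most $e^m$. Summing over $0\le h\le N$ and using $(N+1)e^m\le2^{x+3m}$ gives the claim.
\end{IEEEproof}

We now arrange the blocks. Let $u$ be the least integer with $\binom{2u}{u}^u\ge T^22^T$. Since $4^u/(2u+1)\le\binom{2u}u\le4^u$, we have $2u^2=(1+o(1))T$. A \emph{label} is a binary word made of $u$ segments, each with $u$ zeros and $u$ ones. The segments are numbered $u,\dots,1$ from left to right.

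We divide time into frames of $F=m\binom{2u}u^u$ slots. Each frame is divided into runs of $m$ slots, which receive the labels in lexicographic order. A frame contains the following blocks:
\begin{enumerate}
\item The whole frame is a block of width $w_0=\lfloor b/u\rfloor$.
\item Take any prefix of a label that ends with a one in segment $g$. The slots whose labels have this prefix form a block of \emph{type} $g$ and width $w_g=\lfloor p_gb\rfloor$. It has at most $m2^{x_g}$ slots, where $x_g=2ug$.
\end{enumerate}
The payload shares are
\begin{align}\label{eq:share}
p_g=\Big(1-\frac1u\Big)\frac{\sqrt{\psi(x_g)}}{u\Sigma},\qquad\Sigma=\sum_{g=1}^u\sqrt{\psi(x_g)} .
\end{align}

A slot lies in one block for each one in its label, and hence in $u$ blocks of each type. The reserved bits therefore number at most $b/u+ub\sum_gp_g=b$. Since $\psi(x_g)\ge\psi(x_u)/u$, we have $p_g\ge u^{-5/2}/2$. The assumption $b\ge(T+\log k)^3$ then makes every width at least a constant times $(T+\log k)^{7/4}$. This exceeds $\log F=O(T+\log k)$, so the fields are large enough and the code is well defined.

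The same estimate gives $L/w_g=(1+o(1))k/p_g$ and $L/w_0=O(k\sqrt T)$. Moreover, the Riemann sum $2u\Sigma$ differs from $\int_0^{2u^2}\!\sqrt\psi$ by at most $2u\sqrt{\psi(2u^2)}$. Hence
\begin{align}\label{eq:cost}
u\sum_{g=1}^u\frac L{w_g}\psi(x_g)=(1+o(1))k(u\Sigma)^2=(1+o(1))\Gamma .
\end{align}

Next, consider any run. A later label in its frame first differs from the run's label at a position where the latter has a zero. Grouping the later labels by this position partitions the rest of the frame into at most $u$ blocks of each type. We obtain the following \emph{splitting property}: every interval of $t$ slots is a disjoint union of at most $m$ leading slots, at most $u$ blocks of each type, and at most $\lceil t/F\rceil$ frames, where the last piece may be cut short.

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{th:1}]
Take $\psi(x)=x+\eta$. If $A_n\ge t$, then every block in the splitting of $(n-t,n]$ fails. Lemma~\ref{lem:block} gives
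\begin{align}
\Pr[A_n\ge t]\le\epsilon^t\,2^{c_1+c_0\lceil t/F\rceil},
\end{align}
where, by \eqref{eq:Gam} and \eqref{eq:cost},
\begin{align}
c_1&=\eta m+u\sum_{g=1}^uc(w_g,x_g)=(1+o(1))\Gamma,\\
c_0&=c(w_0,2u^2)=O\big(k\sqrt T(T+\eta)\big).
\end{align}
Since $\eta\delta F\ge\eta kT^2\ge c_0+1$, we obtain
\begin{align}\label{eq:sum}
J_n&\le\sum_{t\ge0}e^{\alpha Mt}\Pr[A_n\ge t]\notag\\
&\le2^{c_1+c_0}\sum_{t\ge0}2^{-t/F}\le2F\,2^{c_1+c_0}.
\end{align}
As $c_0$, $\log F$, and $\eta$ are all $o(\Gamma)$, the bound follows from \eqref{eq:CJ}.
\end{IEEEproof}

\subsection{Lower Bound}\label{sec:low}

We show that every code admits many large sets of packets that reveal no recent update. Fix a causal code, the generation times, the seed, and a window of $t$ consecutive slots, renumbered $1,\dots,t$. In this subsection, $T=\log(t/k)$. Entropy is measured in units of $b$ bits, and $W_{\le a}$ includes all batches before the window.

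For a set $S$ of slots in the window, we define its \emph{load} on batch $j$ as
\begin{align}
\nu_j(S)&=I(W_j;X_S\mid W_{<j})\notag\\
&=H(X_S\mid W_{<j})-H(X_S\mid W_{\le j}).
\end{align}
The load vanishes at $S=\emptyset$ and depends only on $S\cap[j,t]$. Adding a slot to $S$ raises it by an amount in $[0,1]$. Since $\sum_{j>a}\nu_j(S)=H(X_S\mid W_{\le a})$, we also have
\begin{align}\label{eq:sub}
\sum_{j>a}\nu_j(S)\le\sum_{i\in S}\sum_{j>a}\nu_j(\{i\}),\quad\sum_j\nu_j(\{i\})\le1 .
\end{align}

We call $S\subseteq(a,t]$ \emph{$a$-stale} if $\nu_j(S)<k$ for all $j\in(a,t]$. If the packets received in $(a,t]$ form an $a$-stale set $S$, then no update of a batch $j>a$ is decodable at the end of the window, whatever was received earlier. Indeed, such an update would be a function of $(X_S,W_{<j})$ with entropy $k$ given $W_{<j}$, which forces $\nu_j(S)\ge k$.

For a vector $\mu$ of probabilities, let $S(\mu)$ contain each slot $i$ independently with probability $\mu_i$. Given $\rho_1,\dots,\rho_t\in(0,1]$, we define $\mu^a$ on $(a,t]$ by
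\begin{align}
\mu^a_i=\min_{a<j\le i}\rho_j .
\end{align}
The next lemma is the causal version of the priority encoding inequality \cite{Albanese1996}. Its proof differentiates the entropy in the sampling probabilities, as in the area theorem for erasure channels \cite{Ashikhmin2004}.

\begin{Lemma}\label{lem:budget}
For all $\rho_1,\dots,\rho_t\in(0,1]$,
\begin{align}
\sum_{j=1}^t\frac{\E\big[\nu_j(S(\mu^{j-1}))\big]}{\rho_j}\le t .
\end{align}
\end{Lemma}
\begin{IEEEproof}
With the expectation taken over the random set, define
\begin{align}
h_i(a,\mu)=\int_0^1\E\big[H(X_i\mid W_{\le a},X_{S(\theta\mu)\setminus\{i\}})\big]d\theta .
\end{align}
This quantity lies in $[0,1]$ and is non-increasing in $a$ and in $\mu$. The function $\mu\mapsto\E[H(X_{S(\mu)}\mid W_{\le a})]$ is multilinear, and its $i$th partial derivative at $\theta\mu$ is the integrand above. The function therefore equals $\sum_i\mu_ih_i(a,\mu)$, which gives
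\begin{align}
&\E\big[\nu_j(S(\mu^{j-1}))\big]\notag\\
&\quad=\sum_{i\ge j}\mu_i^{j-1}\big[h_i(j-1,\mu^{j-1})-h_i(j,\mu^{j-1})\big].
\end{align}
Each bracket is non-negative, and $\mu_i^{j-1}\le\rho_j$. For $i>j$, we have $h_i(j,\mu^{j-1})\ge h_i(j,\mu^j)$, because $X_j$ is a function of $W_{\le j}$ and $\mu^{j-1}\le\mu^j$ on $(j,t]$. Writing $\Phi_a=\sum_{i>a}h_i(a,\mu^a)$, we conclude that the expected load is at most $\rho_j(\Phi_{j-1}-\Phi_j)$. The claim follows by telescoping, since $\Phi_0\le t$ and $\Phi_t=0$.
\end{IEEEproof}

We now adapt $\rho$ to the code. Let $K=kT^{5/4}$, and let $2^{v(j)}$ be the largest power of two that divides $j$. For $j=t,t-1,\dots,1$, let $\rho_j$ be the largest number not exceeding $\min\{1,K2^{-v(j)}\}$ such that
\begin{align}\label{eq:rho}
\E\big[\nu_j(S(\mu^{j-1}))\big]\le(1-1/T)k .
\end{align}
The left side is continuous in $\rho_j$ and vanishes at zero, so $\rho_j$ exists and is positive. This choice has three properties:
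\begin{align}
\E[\nu_j(S(\mu^a))]&\le(1-1/T)k\quad\text{for }j>a,\label{eq:P1}\\
\mu_i^a&\le2K/(i-a),\label{eq:P2}\\
\sum_{j:\rho_j<1}\frac1{\rho_j}&\le\frac{t}{(1-1/T)k}+\frac{tT}K=(1+o(1))\frac tk .\label{eq:P3}
\end{align}
Here, \eqref{eq:P1} holds because $\mu^a\le\mu^{j-1}$ on $[j,t]$, and \eqref{eq:P2} holds because $(a,i]$ contains some $j$ with $2^{v(j)}>(i-a)/2$. For \eqref{eq:P3}, Lemma~\ref{lem:budget} bounds the terms for which \eqref{eq:rho} is an equality. Every other term has $\rho_j=K2^{-v(j)}<1$. There are at most $T$ values of $v$ with $K<2^v\le t$, and each contributes at most $t/K$.

We next show that the sets $S(\mu^a)$ are large on average over $a$. We give slot $i$ the weight
\begin{align}
\omega_i^a=\psi\big(\min\{T,\log(1/\mu_i^a)\}\big)\le\psi(T).
\end{align}

\begin{Lemma}\label{lem:tree}
For the above choice of $\rho$,
\begin{align}
\frac1t\sum_{a=0}^{t-1}\sum_{i>a}\mu_i^a\omega_i^a\ge(1-o(1))\Gamma .
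\end{align}
\end{Lemma}
\begin{IEEEproof}
We split $\{0,\dots,t\}$ recursively into singletons. An interval $\{c,\dots,d\}$ is cut between $j-1$ and $j$, where $j$ minimizes $\rho_j$ over $(c,d]$. Each $j$ is used once. Let $l_j$ and $r_j$ be the sizes of the two parts, and let $N_j=l_j+r_j$. Cut $j$ is the first to separate exactly $l_jr_j$ pairs $a<i$, and all of them have $\mu_i^a=\rho_j$. Applying \eqref{eq:P2} to the pair $(c,d)$ gives $\rho_j\le4K/N_j$.

Let $\phi(y)=\sqrt{\psi(y-\log4K)}$ for $y>\log4K$, and let $\phi(y)=0$ otherwise. Since $\log(N_j/4K)\le T$, the pairs of cut $j$ have $\omega_i^a\ge\phi(\log N_j)^2$. Also, $\phi(\log N_j)>0$ implies $\rho_j<1$. The Cauchy--Schwarz inequality and \eqref{eq:P3} then give
\begin{align}\label{eq:CS}
\sum_{a<i}\mu_i^a\omega_i^a\ge(1-o(1))\frac kt\bigg(\sum_j\sqrt{l_jr_j}\,\phi(\log N_j)\bigg)^2 .
\end{align}

The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$ bits \cite{Lin1991}. Equivalently, $l\log(N/l)+r\log(N/r)\le2\sqrt{lr}$ when $N=l+r$. Since $\phi$ is non-decreasing, the function $\Psi(N)=N\int_0^{\log N}\phi$ satisfies
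\begin{align}
\Psi(N)-\Psi(l)-\Psi(r)&=l\int_{\log l}^{\log N}\!\phi+r\int_{\log r}^{\log N}\!\phi\notag\\
&\le2\sqrt{lr}\,\phi(\log N).
\end{align}
Summing over all cuts and using $\Psi(1)=0$, we find that the sum in parentheses in \eqref{eq:CS} is at least
\begin{align}
\frac{\Psi(t+1)}2\ge\frac t2\int_0^{T-\log(4T^{5/4})}\sqrt{\psi(x)}\,dx .
\end{align}
Substituting this into \eqref{eq:CS} proves the lemma.
\end{IEEEproof}

Property \eqref{eq:P1} controls each load only in expectation, whereas staleness requires all loads to be small at once. The next lemma closes this gap. It is the step that needs $k\ge k_0>1$.

\begin{Lemma}\label{lem:round}
For each $0\le a<t$, there is a random $a$-stale set $S_a'\subseteq S(\mu^a)$ with $\E|S'_a|\le2KT$, such that
\begin{align}
\frac1t\sum_{a=0}^{t-1}\E\big|S(\mu^a)\setminus S_a'\big|=O\big(kT^{7/4}\log T\big).
\end{align}
\end{Lemma}
\begin{IEEEproof}
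Let $G$ be the power of two in $[KT,2KT)$. We partition the positive integers into \emph{cells}. The first cell is $[1,G)$, and each interval $[2^r,2^{r+1})$ with $2^r\ge G$ is cut into $G$ equal cells. For a given $a$, we shift the cells by $a$, restrict them to $(a,t]$, and write $Q(j)$ for the cell that contains $j$.

\emph{Step 1: Sparse cells.}
Let $S$ be the part of $S(\mu^a)$ outside the first cell. By \eqref{eq:P2}, the expected number of slots removed is at most $\int_0^G\min\{1,2K/x\}dx\le2K(1+\ln T)$. Again by \eqref{eq:P2}, for every cell $Q$,
\begin{align}\label{eq:cell}
\E|S\cap Q|\le2K/G\le2/T,\qquad\E|S|\le2KT .
\end{align}
We call a slot of $S$ \emph{crowded} if its cell contains another slot of $S$. The number $U$ of crowded slots satisfies $\E[U]\le4K$.

\emph{Step 2: Little load crosses between cells.}
Define
\begin{align}
Y_Q=\sum_{j\in Q}\nu_j(S\setminus Q),\qquad\Lambda_a=\sum_Q\E[Y_Q].
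\end{align}
The total load of $S$ on a cell $Q$ equals $Y_Q$ if $S\cap Q=\emptyset$, and is at least $\sum_{j\in Q}\nu_j(\{i\})$ if $S\cap Q=\{i\}$. Hence \eqref{eq:sub} gives
\begin{align}
\sum_{Q:\,S\cap Q=\emptyset}Y_Q\le U+\sum_{i\in S}\ \sum_{j>a,\ j\notin Q(i)}\nu_j(\{i\}).
\end{align}
The variable $Y_Q$ is independent of $S\cap Q$, which is empty with probability at least $1/2$. Taking expectations and using \eqref{eq:P2}, we obtain
\begin{align}
\Lambda_a\le8K+4K\sum_{\substack{a<j<i\\Q(j)\ne Q(i)}}\frac{\nu_j(\{i\})}{i-a}.
\end{align}

Fix $j<i$, put $d=i-j$, and sum $1/(i-a)$ over those $a$ for which this pair appears. If $i-a\in[2^r,2^{r+1})$, then $2^{r+1}>d$, and $i-a$ is among the first $d$ points of its unshifted cell. This range of $a$ thus contributes at most $\min\{1,dG2^{-r}\}$, and the total over $r$ is at most $\log G+3$. With the second part of \eqref{eq:sub}, this yields
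\begin{align}\label{eq:Lam}
\frac1t\sum_a\Lambda_a\le4K(\log G+5)=O(kK\log T).
\end{align}

\emph{Step 3: Removing excessive crossing loads.}
Let $\mathcal D$ be the family of sets $D\subseteq[a+G,t]$ with $\nu_j(D\setminus Q(j))<k$ for all $j>a$. It is closed under taking subsets. Put $y_j=\E[\nu_j(S\setminus Q(j))]/k$, so that $y_j\le1-1/T$ by \eqref{eq:P1}. By Markov's inequality and the concavity of $\ln(1-y)$, the set $S$ meets the $j$th condition with probability at least $1-y_j\ge e^{-2y_j\ln T}$.

Harris's inequality \cite{Harris1960} states that decreasing events are positively correlated under a product measure. Therefore
\begin{align}
\Pr[S\in\mathcal D]\ge\exp\big(-2\Lambda_a\ln T/k\big).
\end{align}
Talagrand's inequality for product measures \cite{Talagrand1995} states that $\E[e^{\sigma^2/4}]\le1/\Pr[S\in\mathcal D]$, where
\begin{align}
\sigma=\sup_{\xi\ge0,\ \|\xi\|_2\le1}\ \min_{D\in\mathcal D}\ \sum_{i\in S\triangle D}\xi_i .
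\end{align}
Taking $\xi$ proportional to the indicator of $S$, we can select $D\in\mathcal D$ with $|S\setminus D|\le\sigma\sqrt{|S|}$. By the Cauchy--Schwarz and Jensen inequalities,
\begin{align}
\E|S\setminus D|\le\sqrt{\E[\sigma^2]\,\E|S|}\le4\sqrt{\Lambda_aKT\ln T/k}.
\end{align}
By concavity and \eqref{eq:Lam}, the average of this bound over $a$ is $O(K\sqrt T\log T)=O(kT^{7/4}\log T)$.

\emph{Step 4: Loads within a cell.}
We obtain $S_a'$ from $S\cap D$ by removing every crowded slot and every slot whose cell has $Y_Q\ge k-1$. By \eqref{eq:cell}, Markov's inequality, and the independence of $Y_Q$ and $S\cap Q$, the expected number removed is at most $4K+2\Lambda_a/(T(k-1))$. Its average over $a$ is $O(K)$, because $k\ge k_0>1$. The removals in Steps 1, 3, and 4 thus meet the stated bound.

It remains to check that $S_a'$ is $a$-stale. Let $j>a$ and $Q=Q(j)$. If $S_a'\cap Q=\emptyset$, then $\nu_j(S_a')<k$ because $S_a'\in\mathcal D$. Otherwise, $|S_a'\cap Q|=1$ and $\nu_j(S_a')\le Y_Q+1<k$.
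\end{IEEEproof}

Each removed slot has weight at most $\psi(T)$. By \eqref{eq:Gam} and Lemmas~\ref{lem:tree} and~\ref{lem:round}, there is therefore an index $a$ with
\begin{align}\label{eq:key}
\E\Big[\sum_{i\in S_a'}\omega_i^a\Big]\ge(1-o(1))\Gamma .
\end{align}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{th:1}]
Take $\psi(x)=x+\eta$ and $t=\lceil k/\delta\rceil$, so that $T=\log(1/\delta)+o(1)$. Consider the window that ends at any slot $n\ge t$, and choose $a$ as in \eqref{eq:key}. Let $z=(1-\epsilon)/\epsilon\ge2^{\eta-1}$, and let $Z$ be the sum of $z^{|R|}$ over all $a$-stale sets $R$. Given the generation times and the seed, we have
\begin{align}
\Pr[A_n\ge t-a]\ge\epsilon^{t-a}Z .
\end{align}
A fixed set $R$ is contained in $S(\mu^a)$ with probability $\prod_{i\in R}\mu_i^a$. Hence
\begin{align}
Z=\E\bigg[\sum_{\substack{R\subseteq S(\mu^a)\\R\text{ is $a$-stale}}}\prod_{i\in R}\frac z{\mu_i^a}\bigg]\ge\E\bigg[\prod_{i\in S_a'}\frac z{\mu_i^a}\bigg].
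\end{align}
Since $\log(z/\mu_i^a)\ge\omega_i^a-1$ and $\E|S_a'|\le2KT=o(\Gamma)$, Jensen's inequality and \eqref{eq:key} give $\log Z\ge(1-o(1))\Gamma$.

The conditional expectation of $e^{\alpha MA_n}$ is at least $2^{-\eta\delta t}Z$, and $\eta\delta t\le\eta(k+1)=o(\Gamma)$. These estimates are uniform in the generation times and the seed. Thus $\log J_n\ge(1-o(1))\Gamma$ for every $n\ge t$, and \eqref{eq:CJ} completes the proof.
\end{IEEEproof}

Theorem~\ref{th:1} has two simple limiting forms, namely,
\begin{align}
\frac{\overline C^*}\beta=
\begin{cases}
2^{(1+o(1))\frac k9\log^3(1/\delta)},&\epsilon\text{ fixed},\\
\epsilon^{-(1+o(1))\frac k4\log^2(1/\delta)},&\eta/T\to\infty .
\end{cases}
\end{align}
For comparison, when an update fits in one packet and $\lambda=\infty$, the zero-waiting formula of \cite{Tang2022} grows only like $1/\delta$ for fixed $\epsilon$. For every fixed $k>1$, the minimum penalty grows faster than any power of $1/\delta$.

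\begin{Remark}\label{rem:dec}
One may instead credit the receiver whenever the realized packets leave a single possible value for an update, so that decodability can depend on the contents, as in \cite{Najm2022,Wang2018}. The lower bound persists if $b\to\infty$ before $\delta\to0$. To see this, fix the contents before the window, and let the window contain $N$ updates. Their contents determine a table of $N2^t$ bits that records which updates are identified by which sets of packets. The tables of probability at least $2^{-N2^t-1}$ have total probability at least $1/2$. Conditioned on such a table, an identified update is a function of the corresponding packets, and it has entropy at least $k'=k-(N2^t+1)/b$ given all other updates. Lemmas~\ref{lem:budget}--\ref{lem:round} do not use the independence of the contents, so they apply with $k'$ in place of $k$. Finally, $N$ is at most its median with probability at least $1/2$, and on this event $k'\to k$ uniformly.
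\end{Remark}

\begin{Remark}
If $\lambda<\alpha^*$, the threshold is $\lambda$ and the singularity is only a simple pole, for fixed $k$, $\epsilon$, $\lambda$, $M$ and large enough $b$. The AoI is at least the time since the last generation, so $\overline C^*\ge\beta\alpha/(\lambda-\alpha)$ for $\alpha<\lambda$. Conversely, let each frame of $F$ slots carry a Reed--Solomon encoding of the newest update available at its start. Fix $F$ so that a frame fails with probability below $e^{-\lambda MF}$. The AoI is then stochastically at most $MF(V+2)$ plus an independent exponential variable of rate $\lambda$, where $V$ counts the latest consecutive failures. Hence $\overline C=O(\beta/(\lambda-\alpha))$.
\end{Remark}

\subsection{Worst-Case Erasures}

We next consider a deterministic freshness guarantee for $\lambda=\infty$. Let $s^*(t)$ be the least $s$ for which some causal code has the following property: for every $n\ge t$, receiving any $s$ of the packets $n-t+1,\dots,n$ ensures that $A_n<t$. If the window were known in advance, $\lceil k\rceil$ packets would suffice. The next theorem gives the cost of not knowing it.

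\begin{Theorem}\label{th:2}
Fix $k_0>1$, and suppose that $\lambda=\infty$, $k\ge k_0$, and $b\ge\log^3t$. As $t/k\to\infty$,
\begin{align}
s^*(t)=(1+o(1))\,\frac k4\log^2\frac tk .
\end{align}
The lower bound holds for every $b$.
\end{Theorem}
\begin{IEEEproof}
Take $\psi=1$ and $T=\log(t/k)$. The code of Section~\ref{sec:up} has $F\ge t$, and every packet of a block carries a value because $\lambda=\infty$. If $A_n\ge t$, all blocks in the splitting of $(n-t,n]$ fail. By \eqref{eq:cost}, the number of packets received in this interval is then at most
\begin{align}
m+u\sum_{g=1}^u\frac L{w_g}+\frac L{w_0}=(1+o(1))\frac{kT^2}4 .
\end{align}

Conversely, for any code, \eqref{eq:key} provides an $a$-stale set of size at least $(1-o(1))kT^2/4$. If exactly this set is received in $(a,a+t]$, then $A_{a+t}\ge t$.
\end{IEEEproof}

\subsection{Packet Management and Codes of Bounded Order}

The code of Section~\ref{sec:up} shares a packet among up to $u^2+1\approx T/2$ updates. We finally show that no bounded number is enough.

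\begin{Theorem}\label{th:3}
Fix $k>1$, $\epsilon\le1/2$, and an integer $B\ge1$. There are constants $c',c''>0$ such that, if $\delta$ is sufficiently small, $\lambda\ge\alpha^*$, and $b\ge\log^3(k/\delta)$, then
\begin{align}
c'\,\delta^{-1/B}\le\log\frac{\overline C_B^*}\beta\le c''\,\delta^{-1/B}\log^{1+2/B}\frac1\delta .
\end{align}
The lower bound holds for every $\lambda$ and $b$.
\end{Theorem}
\begin{IEEEproof}
We first prove the lower bound. Let
\begin{align}
s=\big\lfloor(2(B+1)!\,\delta)^{-1/B}\big\rfloor,\quad t=(B+1)!\,s^{B+1}+1,
\end{align}
so that $\delta t\le s/2+1$. Fix the generation times, the seed, and $n\ge t$. To each slot in $(n-t,n]$, we assign the set of updates that its packet uses, padded to size $B+1$ with elements private to that slot. These $t$ sets are distinct.

The sunflower lemma \cite{Erdos1960} states that among more than $r!\,s^r$ distinct sets of size $r$, some $s+1$ have all their pairwise intersections equal. We apply it with $r=B+1$. Let $a$ be the earliest of the resulting slots, and let $S$ consist of the other $s$.

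An update of a batch after $a$ is not used by any packet up to $a$, so it is used by at most one packet of $S$. With all other updates fixed, the packets in $S\cup[1,a]$ take at most $2^b<2^L$ values as this update varies. It is therefore not decodable from them. Consequently, $A_n\ge n-a$ whenever all packets in $(a,n]\setminus S$ are erased, an event of probability $\epsilon^{n-a-s}$. This gives
\begin{align}
J_n\ge2^{\eta(s-\delta t)}\ge2^{\eta(s/2-1)},
\end{align}
and the lower bound follows from \eqref{eq:CJ}.

We then prove the upper bound. Let $T=\log(1/\delta)$ and $q=\lceil(T^2/\delta)^{1/B}\rceil$. For $g=1,\dots,B$, layer $g$ tiles the slots by blocks of length $q^g$ and width $\lfloor b/B\rfloor$, starting from slot $1$. Since $B\log q=O(T)$, the fields are large enough, and Lemma~\ref{lem:block} holds for all blocks with a common value $c_0=O(T)$.

An interval of $t$ slots splits into fewer than $q$ leading slots, fewer than $q$ blocks of each layer $g<B$, and at most $\lceil t/q^B\rceil$ blocks of layer $B$. As $\eta\delta q^B\ge T^2\ge c_0+1$, the computation in \eqref{eq:sum} applies with $F=q^B$ and $c_1=O(qT)$. Hence $\log J_n=O(qT)$, and \eqref{eq:CJ} completes the proof.
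\end{IEEEproof}

With $B=1$, Theorem~\ref{th:3} shows that the NPNB, NPOB, and preemption strategies incur a penalty of at least $\beta2^{c'/\delta}$ when $k>1$. The same is true of every other rule that schedules single-update packets.

\section{Numerical Results}

The theorems are asymptotic, so we give a finite example of the worst-case guarantee, with $k=2$ and $\lambda=\infty$. We simplify the code by using runs of one slot, labels with a single segment of $u$ zeros and $u$ ones, and a common integer width $b/(u+1)\ge2u$. A frame then has $t=\binom{2u}u$ slots, and a block is decoded from $2(u+1)$ packets. A window of $t$ slots splits into one leading slot and at most $u+1$ blocks. Thus $(u+1)(2u+1)+2$ receptions suffice.

Any code of order one needs at least $\lceil\sqrt t\rceil$ receptions. Indeed, among $t$ packets, that many either share one update or have no update in common pairwise. As in the proof of Theorem~\ref{th:3}, those after the earliest reveal no newer update.

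\begin{table}[h]
\centering
\caption{Receptions that guarantee a fresh update, $k=2$.}\label{tab:1}
\begin{tabular}{rrrrr}
\hline
$u$&$t$&Layered code&Order one&$\frac k4\log^2\frac tk$\\
&&(sufficient)&(necessary)&(rounded)\\
\hline
8&12\,870&155&114&80\\
10&184\,756&233&430&136\\
12&2\,704\,156&327&1\,645&207\\
15&155\,117\,520&498&12\,455&343\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:1} evaluates these expressions. In the last three rows, the unoptimized layered code beats every code of order one, and the gap widens quickly. The first row shows that these bounds establish a gain only for long windows.

\section{Conclusion}

This paper studied the exponential AoI penalty of multi-packet updates on an erasure link without feedback, near the threshold at which the penalty becomes infinite. For $\epsilon\le1/2$, a generation rate of at least $\alpha^*$, and a polylogarithmic payload, we determined the logarithm of the minimum penalty over all causal codes to leading order. Separate Reed--Solomon encodings of updates at nested time scales attain it, whereas codes that place a bounded number of updates in each packet fall far short. The minimum penalty at a fixed distance from the threshold, and the effect of redesigning the physical layer jointly with the code, are not determined here.

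\end{document}
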